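\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Verification Decoding with Unbounded Lists on the $q$-ary Symmetric Channel for Large $q$: A Proof by One Extra Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Pfister showed that list-message-passing decoding, with unbounded lists, drives the symbol error rate of a long random bounded-degree low-density parity-check (LDPC) code below any target on the $q$-ary symmetric channel, provided that $q$ is large enough and the error probability is below the ensemble's erasure threshold. A short, self-contained proof of this theorem is given. It rests on one observation about cycle-free graphs. Barring chance coincidences among the error values, a message is unverified only if the erasure decoder loses it when the errors and one more symbol are erased. A slight increase in the erasure probability supplies that symbol, so no density evolution equation for verification has to be derived or analyzed. The proof also gives an explicit sufficient alphabet size.
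\end{abstract}

\begin{IEEEkeywords}
LDPC codes, $q$-ary symmetric channel, verification decoding, erasure channel, sprinkling.
\end{IEEEkeywords}

\section{Introduction}

Gallager's low-density parity-check (LDPC) codes \cite{Gal} are best understood on the binary erasure channel (BEC). An ensemble is specified by a degree distribution (d.d.) pair $\lambda(x)=\sum_{k=2}^{D}\lambda_kx^{k-1}$, $\rho(x)=\sum_{k=2}^{D}\rho_kx^{k-1}$, where $\lambda_k$ and $\rho_k$ are the fractions of edges at variable and check nodes of degree $k$. A scalar recursion determines its erasure threshold $p^*$, and suitable pairs approach capacity \cite{LMSS}.

The $q$-ary symmetric channel ($q$-SC) delivers a symbol of $GF(q)$ intact with probability $1-p$. Otherwise it outputs one of the other $q-1$ symbols, chosen uniformly. Its capacity tends to $1-p$ symbols per use as $q$ grows, which suggests that errors should then cost no more than erasures. The obstacle is that the receiver does not know where the errors are.

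Luby and Mitzenmacher \cite{LM} dealt with this by \emph{verification}: over a large alphabet, two independent estimates that agree are almost certainly right. Shokrollahi and Wang \cite{SW} and, independently, Zhang and Pfister \cite{ZP} combined verification with lists of candidate symbols, in what \cite{ZP} calls list-message-passing (LMP) decoding. With unbounded lists and large enough $q$, LMP makes the symbol error rate of long random codes arbitrarily small for every $p<p^*$ \cite[Thm.~2.1]{ZP}. The proof in \cite{ZP} derives two coupled density evolution (DE) equations, which first appeared in \cite{SW}, and analyzes the second by an asymptotic expansion.\footnote{Our account of \cite{SW} follows \cite{ZP}. We have not seen the unpublished longer version cited there.} Related decoders with short lists are studied in \cite{BY}.

In this paper, we prove the same theorem by a direct comparison with erasure decoding. Suppose that a message on a tree would survive the erasure of all the errors and of any one further symbol. Then it does not rely on any single correct symbol. The decoder therefore meets the right value twice and verifies it, unless the error values happen to collide. Now erase each symbol with a small additional probability $\delta$. An unverified message is then lost with probability at least $\delta$. If $p+\delta<p^*$, lost messages are rare, and so unverified messages must be rare too.

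This last step is the \emph{sprinkling} argument of Aizenman, Chayes, Chayes, Fr\"ohlich, and Russo \cite{ACCFR} from percolation theory (see also \cite[Sec.~2.6]{Gri}). The passage from trees to long codes is the standard one of Richardson and Urbanke \cite{RU}. Our contribution is the deterministic comparison that lets sprinkling replace the DE analysis of verification. The only result used without proof is McDiarmid's inequality.

Section~\ref{sec:main} describes the decoder and states two lemmas and the theorem. Section~\ref{sec:cmp} compares the argument with that of \cite{ZP}, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Description and Analysis}
\label{sec:main}

\subsection{Description of the Decoding Algorithm}

The code has $n$ variable nodes and $E\le Dn$ edges, and its edge degree fractions tend to $(\lambda,\rho)$ as $n\to\infty$. Variable and check sockets are matched by a uniform random permutation. The edge weights are i.i.d.\ with any distribution on $GF(q)\setminus\{0\}$, which includes the case where they all equal 1.

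A message is a nonempty list of symbols, flagged as \emph{verified} or \emph{unverified}. The received value $Y_v$ is treated as an unverified input $\{Y_v\}$ to variable node $v$, called its \emph{channel message}. In iteration 0, each variable node sends its channel message on all of its edges. Each later iteration updates the check nodes and then the variable nodes. The output on an edge is computed from all the \emph{other} inputs of the node, as follows.
\begin{itemize}
\item A check node lists every symbol that satisfies the check together with one entry from each input list. The output is verified if and only if every input is.
\item A variable node \emph{confirms} a symbol if it is the value of a verified input or appears on two input lists. If no symbol is confirmed, the output is the union of the input lists, unverified. If exactly one is confirmed, the output is that symbol, verified. If several are confirmed, the output is the channel message.
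\end{itemize}
This is the decoder LMP-$\infty$ of \cite{ZP}.\footnote{Some conflicts between confirmed symbols are left unspecified in \cite{ZP}. Our proof counts every conflict as a failure, so any convention that commutes with adding a codeword may be used.}

As in \cite{ZP}, a message is \emph{bad} if it is unverified or is verified with a wrong value. We count a symbol as an error whenever any of its outgoing messages in the last iteration is bad. Adding a codeword to the received word translates all lists and changes no flags, so we assume that the all-zero codeword is sent.

\subsection{Comparison with Erasure Decoding on a Tree}

Consider a finite tree whose root and leaves are variable nodes, with messages flowing toward the root. The \emph{root message} is the output of the root.

On a tree, the edge weights can be scaled away. Put $c_v=1$ at the root. For a check $h_vX_v+\sum_u h_uX_u=0$ with parent $v$, put $c_u=-c_vh_u/h_v$ for each child $u$. Multiply every symbol $X_u$, and all lists that refer to it, by $c_u$. This changes neither the flags nor the distribution of $Y$, and each check now says that its parent is the sum of its children. We use this normalization on all trees.

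Let $F=\{v:Y_v\ne0\}$ be the set of errors, and write $Y(S)=\sum_{v\in S}Y_v$. We call $Y$ \emph{generic} if the sums $Y(S)$, for $S\subseteq F$, are all distinct.

For a set $A$ of variable nodes, the usual erasure decoder determines which messages $A$ \emph{erases}:
\begin{itemize}
\item the channel message of $v$, if $v\in A$;
\item a check output, if some input is erased;
\item a variable output, if every input is erased.
\end{itemize}
Enlarging $A$ can only erase more messages.

\begin{lemma}
\label{lem:one}
If $Y$ is generic, then every message $m$ on the tree has the following properties.
\begin{enumerate}
\item[(a)] If $m$ is verified, then its list is $\{0\}$.
\item[(b)] If $0$ is not on the list of $m$, then $F$ erases $m$.
\item[(c)] If $m$ is unverified, then $F\cup\{u\}$ erases $m$ for some variable node $u$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
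\end{IEEEproof}

For a tree $T$, let $e_T(r)$ be the probability that the root message is erased when each variable node is put in $A$ independently with probability $r$.

\begin{lemma}
\label{lem:cmp}
Let $T$ have at most $M$ variable nodes, and let $0<\delta\le1-p$. On the $q$-SC with error probability $p$,
\[
\Pr(\text{root message is bad})\le\frac{e_T(p+\delta)}{\delta}+\frac{3^M}{q-1}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cmp}.
\end{IEEEproof}

\subsection{Decoding Below the Erasure Threshold}

Let $T_i$ be the random computation tree of depth $2i$. Above the bottom level, variable and check nodes independently have $k-1$ children with probabilities $\lambda_k$ and $\rho_k$, respectively. The number of variable nodes is at most $\sum_{j=0}^{i}(D-1)^{2j}\le D^{2i}$.

DE describes the root message of $T_i$ with chance coincidences ignored, that is, in the limit $q\to\infty$. Let $y_i$ be the probability, in this limit, that the root message is unverified. The erasure threshold $p^*$ is the supremum of those $r\in(0,1]$ for which
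\[
r\lambda\big(1-\rho(1-x)\big)<x\quad\text{for all }x\in(0,1].
\]
The following is \cite[Thm.~2.1]{ZP}, with the quantitative conclusions made explicit.

\begin{theorem}
\label{thm:main}
Let $(\lambda,\rho)$ have degrees between $2$ and $D$, and consider LMP decoding with unbounded lists on the $q$-SC with error probability $p<p^*$. Fix $\delta>0$ with $p+\delta<p^*$.
\begin{enumerate}
\item[(i)] For every $i$,
\[
y_i\le\frac1\delta\left(\frac{p+\delta}{p^*}\right)^{i}.
\]
In particular, $y_i\to0$.
\item[(ii)] For every $\epsilon>0$, there are $\ell$, $q_0$, and $\beta>0$ with the following property. For all prime powers $q\ge q_0$ and all sufficiently large $n$, the symbol error rate after $\ell$ iterations is less than $\epsilon$, both in expectation and with probability at least $1-e^{-\beta n}$ over the code and the channel.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
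\end{IEEEproof}

\begin{remark}
For $\epsilon\le1$, the proof shows that one may take
\begin{equation}
\label{eq:par}
\ell=\left\lceil\frac{\log\frac{6D}{\epsilon\delta}}{\log\frac{p^*}{p+\delta}}\right\rceil,
\qquad
q_0=1+\frac{6D}{\epsilon}\,3^{D^{2\ell}}.
\end{equation}
For a fixed ensemble and a fixed $p<p^*$, symbols of $\mathrm{poly}(1/\epsilon)$ bits therefore suffice. We have not tried to optimize this bound.
\end{remark}

\section{Comparison with the DE Analysis}
\label{sec:cmp}

The analysis in \cite{ZP} also tracks the probability $x_i$ that a list misses the correct symbol. With $\tilde x_i=1-\rho(1-x_i)$ and $\tilde y_i=1-\rho(1-y_i)$, it derives
\begin{align*}
x_{i+1}&=p\lambda(\tilde x_i),\\
y_{i+1}&=\lambda(\tilde x_i)+p(\tilde y_i-\tilde x_i)\lambda'(\tilde x_i).
\end{align*}
It then expands the second equation around $x_i=0$, isolates the contribution of degree-2 nodes, and controls a perturbed recursion whose coefficients vary with $i$. False verification is handled separately, by a bound of order $1/q$ that is stated without derivation.

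The case distinction behind Lemma~\ref{lem:one}(c) is the one that underlies the second equation. Here it is used only to name a single node, so the equation and its analysis both drop out, and degree-2 nodes need no special treatment. The decay rate is not weakened: $\delta$ is arbitrary, so Theorem~\ref{thm:main}(i) gives every rate above $p/p^*$, as in \cite[App.~A]{ZP}. The same lemma also rules out false verification for generic $Y$.

Finally, Lemma~\ref{lem:cmp} holds for each tree separately and makes no reference to a d.d.\ pair. It therefore applies to any edge with a cycle-free neighborhood in any Tanner graph, including protograph and spatially coupled graphs.

\section{Conclusions}
\label{sec:con}

On a tree with generic errors, LMP decoding with unbounded lists correctly verifies every message that erasure decoding recovers with one erasure to spare. Sprinkling shows that, below the erasure threshold, almost every message has this margin after enough iterations. Together these facts give the theorem of Zhang and Pfister. The argument does not address the truncated-list decoders that are also studied in \cite{ZP}.

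\appendices

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

Every entry of a message equals $Y(S)$ for some set $S\subseteq F$ of nodes whose channel messages feed into it. Indeed, this holds for the channel message of $v$ with $S=\{v\}\cap F$, check nodes add entries that come from disjoint subtrees, and variable nodes only forward entries.

Two inputs of a variable node are fed by disjoint sets of nodes. A common entry is therefore $Y(S)=Y(S')$ with $S\cap S'=\emptyset$. Genericity forces $S=S'=\emptyset$, so the entry is $0$. By induction from the leaves, only $0$ is ever confirmed, and (a) holds. In particular, a variable node outputs either a verified $\{0\}$ or the unverified union of its inputs.

We prove (b) and (c) by induction as well. For the channel message of $v$, part (b) is the definition of $F$, and (c) holds with $u=v$.

\emph{Check node.} If the output lacks $0$, then so does some input. If the output is unverified, then so is some input. Erasing that input erases the output, so (b) and (c) are inherited.

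\emph{Variable node.} If the output lacks $0$, then it is the union of the inputs, so every input lacks $0$ and is erased by $F$. This gives (b). If the output is unverified, then every input is unverified and at most one of them contains $0$. Choose an input $m'$ so that all the others lack $0$. By induction, $F$ erases the others and some $F\cup\{u\}$ erases $m'$. Hence $F\cup\{u\}$ erases the output, which gives (c). \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:cmp}}
\label{app:cmp}

If $Y$ is not generic, then canceling common terms gives $Y(S)=Y(S')$ for disjoint $S,S'\subseteq F$, not both empty. There are fewer than $3^M$ candidate pairs $(S,S')$. Fix one, and fix $v\in S\cup S'$. Given the other received values, the equation determines $Y_v$, and $v\in F$ requires this value to be nonzero. That has probability at most $1/(q-1)$. Thus
\begin{equation}
\label{eq:gen}
\Pr(Y\text{ is not generic})\le\frac{3^M}{q-1}.
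\end{equation}

Let $B$ be the event that $Y$ is generic and the root message is bad. On $B$, parts (a) and (c) of Lemma~\ref{lem:one} provide a node $u=u(Y)$ such that $F\cup\{u\}$ erases the root message. Independently of $Y$, form a set $G$ by including each variable node independently with probability $\delta$. Then $F\cup G$ contains each node independently with probability $p+\delta-p\delta\le p+\delta$. Therefore
\begin{align*}
\delta\Pr(B)&=\Pr(B\text{ and }u\in G)\\
&\le\Pr(F\cup G\text{ erases the root message})\\
&\le e_T(p+\delta).
\end{align*}
Dividing by $\delta$ and adding \eqref{eq:gen} proves the lemma. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $r=p+\delta$ and $\xi_i=\mathbb{E}[e_{T_i}(r)]$. Distinct subtrees are independent, so $\xi_0=r$ and
\[
\xi_{i+1}=r\lambda\big(1-\rho(1-\xi_i)\big)\le\frac{r}{p^*}\,\xi_i,
\]
where the inequality follows from the definition of $p^*$. Averaging Lemma~\ref{lem:cmp} over $T_i$ gives
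\begin{equation}
\label{eq:key}
\Pr(\text{root message of }T_i\text{ is bad})\le\frac1\delta\left(\frac{r}{p^*}\right)^{i}+\frac{3^{D^{2i}}}{q-1}.
\end{equation}
Letting $q\to\infty$ proves (i). (The limit defining $y_i$ exists by \eqref{eq:gen}. For generic $Y$, each entry $Y(S)$ can be identified with its set $S$, so the flags depend only on the tree and on $F$.)

For (ii), assume $\epsilon\le1$ and choose $\ell$ and $q_0$ as in \eqref{eq:par}. For $i=\ell$ and $q\ge q_0$, the right side of \eqref{eq:key} is at most $\epsilon/(3D)$. Let $Z$ be the number of bad variable-to-check messages in iteration $\ell$. There are at most $Z$ symbol errors.

Pick a uniform edge and reveal its directed neighborhood of depth $2\ell$, one edge at a time. This takes a bounded number of steps, each of which selects a uniform unused socket. Up to an error of $o(1)$ in total variation as $n\to\infty$, each step reaches a new node with degree drawn from $\lambda$ or $\rho$. So the neighborhood can be coupled to equal $T_\ell$ with probability $1-o(1)$, and for large $n$,
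\[
\mathbb{E}[Z]\le Dn\left(\frac{\epsilon}{3D}+o(1)\right)<\frac{\epsilon n}{2}.
\]

It remains to show concentration. McDiarmid's inequality \cite{McD} says that if $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $c$, then
\[
\Pr(Z\ge\mathbb{E}[Z]+t)\le e^{-2t^2/(Nc^2)}\quad\text{for }t>0.
\]
Generate the socket permutation by the Fisher--Yates shuffle, as the product of transpositions $(1\;J_1)(2\;J_2)\cdots(E\;J_E)$ with independent $J_k$ uniform on $\{1,\dots,k\}$. Then $Z$ is a function of the $J_k$, the edge weights, and the received values, which are $2E+n\le3Dn$ independent variables. Changing one of them alters at most three edges or one received value. Only messages within distance $2\ell$ of the alteration are affected, and their number is bounded by a constant $c=c(D,\ell)$. Taking $t=\epsilon n/2$ yields
\[
\Pr(Z\ge\epsilon n)\le e^{-\beta n},\qquad\beta=\frac{\epsilon^2}{6Dc^2},
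\]
which proves (ii). \hfill\IEEEQED

\end{document}
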